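# A Short Convergence Proof for ADMM-Based Resource Allocation over Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the convergence theorem of Jiang, Doostmohammadian and Charalambous for resource allocation over digraphs by the alternating direction method of multipliers (ADMM). The costs are finite, convex and possibly non-differentiable, and an optimal allocation is assumed to exist. As the algorithm presupposes, the local subproblems are solvable and the network averages are exact. Eliminating both auxiliary variables leaves one linear relation between prices and resource usages, and the theorem follows by taking its squared norm and its two projections. The prices converge to a dual solution, the allocations become feasible and optimal in cost, and their running averages have cost error and constraint violation $\mathcal O(1/k)$. An example shows that this rate does not hold for the distance to the optimal allocation.**

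***Index Terms*— Resource allocation, ADMM, convergence analysis, finite-time consensus, digraphs**

## I. Introduction

In distributed resource allocation (DRA), networked agents share a fixed budget and minimize their total cost by exchanging messages with neighbors. Economic dispatch in power grids is the standard example. Primal methods move resources along cost gradients from a feasible starting point [2], [3]. Dual methods, notably those based on ADMM, adjust prices and reach feasibility in the limit; see [4]–[6] for undirected networks.

For digraphs, the authors of [1] combined dual ADMM with finite-time exact ratio consensus (FTERC). Their Theorem 1 asserts dual convergence, asymptotic primal optimality and an $\mathcal O(1/k)$ rate, which their proof explains as a rate for running averages. That proof imports an ergodic estimate from [7]. It then infers convergence of the iterates from convergence of their averages, a step that is not valid for general sequences.

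A complete proof can be assembled from two lines of earlier work.

*(i) Convergence of the iterates.* The iteration is an instance of Spingarn's method of partial inverses [8], and hence of the proximal point method [9]. Closest to our argument is the work of Mahey, Oualibouch and Tao [10], who treat it as a fixed-point iteration that alternates between the graph of a maximal monotone operator and two orthogonal subspaces; see also [11]. For DRA, one must also identify the local update with a proximal step for a conjugate function and then recover the allocations, as in [4], [5].

*(ii) Rates.* Ergodic $\mathcal O(1/k)$ bounds for ADMM are proved in [12], [13]. The shortest derivation we know is by Lu and Yang [14]. They rewrite ADMM as a proximal point method in a seminorm given by a three-by-three block matrix and bound a Lagrangian gap in four lines. Cost and feasibility bounds follow by a further lemma, and convergence of the iterates is not addressed.

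In this work, one computation replaces both lines. We track the plain squared distance of the pair (prices, resource usages) from a solution. Its decrease in one iteration is exactly the sum of the squared residuals and twice the primal and dual gaps. No maximal monotonicity, proximal map, minimax theorem or ADMM convergence result is used. Beyond basic convexity, we need only the Lagrange multiplier rule and, for FTERC, the Perron–Frobenius theorem. The conclusions are known in substance from the works above, and the contribution is the shorter route to them.

## II. Notation and Preliminaries

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb 1$ for the vector of ones, and $e_j$ for the $j$-th unit vector. A vector $X\in\mathbb R^{np}$ has blocks $x_1,\dots,x_n\in\mathbb R^p$. The subspaces
$$\mathcal C=\{X: x_1=\dots=x_n\},\qquad \mathcal C^\perp=\Big\{X:\sum_i x_i=0\Big\}$$
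are orthogonal complements. The projection $\Pi$ onto $\mathcal C$ replaces each block by the average of all blocks, and $\Pi_\perp=I-\Pi$.

### B. Exact Averaging over a Digraph

The network has $n$ nodes and satisfies the two assumptions of [1].

*Assumption 1:* All nodes know a number $n'\ge n$.

*Assumption 2:* The communication digraph is strongly connected.

The network enters the convergence proof only through the computation of $\Pi$. FTERC is due to [15], building on [16]. We verify it here for completeness.

Let $P$ be a primitive column stochastic weight matrix for the digraph. By the Perron–Frobenius theorem, $P^t\to\pi\mathbb 1^{\mathrm T}$, where $\pi=P\pi$ has positive entries. Given an input $v\in\mathbb R^n$, node $j$ observes $(P^tv)_j$ and $(P^t\mathbb 1)_j$ at step $t$.

Put $c_t=e_j^{\mathrm T}P^t(P-I)$, so that $c_tv$ is an observed increment. Let $M_j$ be the first index at which $c_{M_j}$ lies in the span of its predecessors. Since all $c_t\pi=0$, we have $M_j<n$. Let $\beta(s)=\sum_{l=0}^{M_j}\beta_ls^l$ be the monic polynomial with $\sum_l\beta_lc_l=0$.

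*Lemma 1:* For every $v$,
$$\frac{\sum_l\beta_l(P^lv)_j}{\sum_l\beta_l(P^l\mathbb 1)_j}=\frac1n\sum_i v_i .\tag{1}$$
For $v$ outside a Lebesgue null set, the first singular matrix among $\Gamma_m=[c_{a+b}v]_{a,b=0}^m$, $m\ge0$, is $\Gamma_{M_j}$, and the coefficient vector of $\beta$ spans its kernel.

*Proof:* Since $e_j^{\mathrm T}\beta(P)(P-I)=0$,
$$e_j^{\mathrm T}\beta(P)=\lim_{t\to\infty}e_j^{\mathrm T}\beta(P)P^t=\beta(1)\pi_j\mathbb 1^{\mathrm T}.$$
If $\beta(1)=0$, this row vanishes, and the coefficients of $\beta(s)/(s-1)$ give a dependence among $c_0,\dots,c_{M_j-1}$, which is impossible. So $\beta(1)\ne0$ and (1) follows.

For $m<M_j$, independence lets us choose $v$ with $c_0v=\dots=c_{m-1}v=0$ and $c_mv=1$. Then $\det\Gamma_m=\pm1$. Thus $\det\Gamma_m$ is a nonzero polynomial in $v$ and vanishes only on a null set. Finally, $\sum_l\beta_lc_{a+l}=0$ for all $a\geq 0$, so the coefficient vector lies in the kernel of $\Gamma_{M_j}$. That kernel is one-dimensional when the preceding matrices are nonsingular. ■

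The routine of [1] learns $\beta$ during its first call, which lasts $2n'>2M_j+1$ steps. Later calls reuse $\beta$ and last at least $\max_jM_j$ steps. Vector inputs are handled coordinatewise. Hence all calls are exact if the first input avoids a null set, an exception also made in [1, Section II-B]. If $\beta$ is instead learned from an independent Gaussian input, then with probability one the routine is exact on all inputs.

## III. Main Results

The DRA problem is
$$\min_{y_i\in\mathbb R^{p_i}}\ \Phi(y):=\sum_{i=1}^n\phi_i(y_i)\quad\text{s.t.}\quad\sum_{i=1}^n(A_iy_i-b_i)=0,\tag{2}$$
with $A_i\in\mathbb R^{p\times p_i}$ and $b_i\in\mathbb R^p$.

*Assumption 3:* Each $\phi_i:\mathbb R^{p_i}\to\mathbb R$ is convex, and (2) has a solution $y^*$.

Write $\Phi^*=\Phi(y^*)$, and let $r(y)\in\mathbb R^{np}$ have blocks $A_iy_i-b_i$. The constraint in (2) says that $\Pi r(y)=0$.

### A. The Dual Problem

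The dual of (2) is
$$\min_{x\in\mathbb R^p}\sum_{i=1}^nf_i(x),\qquad f_i(x)=\sup_{y_i}\{-\phi_i(y_i)-x^{\mathrm T}(A_iy_i-b_i)\}.\tag{3}$$
With one price $x_i$ per node, its objective becomes
$$F(X):=\sum_if_i(x_i)=\sup_y\{-\Phi(y)-\langle X,r(y)\rangle\},\tag{4}$$
which is convex and lower semicontinuous.

A finite convex function that attains its minimum under affine equality constraints has a Lagrange multiplier [17, Corollary 28.2.2]. That is, there is $\xi^*\in\mathcal C$ with $\Phi(y)+\langle\xi^*,r(y)\rangle\ge\Phi^*$ for all $y$. Put $\eta^*=r(y^*)\in\mathcal C^\perp$, and define the primal and dual gaps
$$G(y)=\Phi(y)-\Phi^*+\langle\xi^*,r(y)\rangle,\qquad H(X)=F(X)+\Phi^*+\langle X,\eta^*\rangle.\tag{5}$$
Both are convex and nonnegative. For $H$, take $y=y^*$ in (4).

### B. The Algorithm and Its Reduced Form

Algorithm 2 of [1], called DRA-ADMM-FTERC, starts from any $\rho>0$ and any $z_i^0,\lambda_i^0\in\mathbb R^p$. For $k=0,1,\dots$, node $i$ computes
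$$y_i^{k+1}\in\arg\min_{y_i}\Big\{\phi_i(y_i)+\frac1{2\rho}\|A_iy_i-b_i-\lambda_i^k+\rho z_i^k\|^2\Big\},\tag{6a}$$
$$x_i^{k+1}=\frac1\rho(A_iy_i^{k+1}-b_i-\lambda_i^k)+z_i^k,\tag{6b}$$
$$z_i^{k+1}=\frac1n\sum_j\big(x_j^{k+1}+\lambda_j^k/\rho\big),\tag{6c}$$
$$\lambda_i^{k+1}=\lambda_i^k+\rho(x_i^{k+1}-z_i^{k+1}).\tag{6d}$$

A *run* is any infinite sequence satisfying (6). As in [1], this presupposes that the minima in (6a) are attained and that the average (6c) is exact. Section II-B supplies the latter under Assumptions 1 and 2, with the stated null-set exception.

Dividing $\phi_i,A_i,b_i,\lambda_i^k$ by $\rho$ leaves $y_i^k,x_i^k,z_i^k$ unchanged and reduces (6) to the case $\rho=1$. We therefore take $\rho=1$ in the analysis. Let $X^k,z^k,\lambda^k$ be the stacked iterates, and put $r^k=r(y^k)$.

*Lemma 2:* Every run satisfies
$$y^k\ \text{ minimizes }\ \Phi(y)+\langle X^k,r(y)\rangle\qquad(k\ge1),\tag{7}$$
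$$X^{k+1}-r^{k+1}=\Pi X^k-\Pi_\perp r^k\qquad(k\ge2).\tag{8}$$

*Proof:* By (6b), the first-order condition for (6a) is $-A_i^{\mathrm T}x_i^k\in\partial\phi_i(y_i^k)$, which is (7).

By (6b)–(6d), $z^{k+1}$ and $\lambda^{k+1}$ are the projections onto $\mathcal C$ and $\mathcal C^\perp$ of the vector $X^{k+1}+\lambda^k=r^{k+1}+z^k$. So for $k\ge1$ we have $z^k\in\mathcal C$ and $\lambda^k\in\mathcal C^\perp$, whence $z^{k+1}=\Pi X^{k+1}$ and $\lambda^{k+1}=\Pi_\perp r^{k+1}$. Now (6b), written as $X^{k+1}-r^{k+1}=z^k-\lambda^k$, gives (8). ■

The variables $z$ and $\lambda$ play no further part in the proof.

### C. Convergence and Rate

Denote the running averages by $\bar y^k=\frac1k\sum_{s=1}^ky^s$ and $\bar X^k=\frac1k\sum_{s=1}^kX^s$.

*Theorem 1:* Under Assumption 3, every run of (6) has the following properties.

1. There is a solution $x^*$ of (3) such that $x_i^k\to x^*$ for all $i$. Each sequence $A_iy_i^k$ also converges.
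2. The allocations are asymptotically optimal:
$$\Phi(y^k)\to\Phi^*,\qquad\sum_i(A_iy_i^k-b_i)\to0,\qquad\operatorname{dist}\big(0,\partial\phi_i(y_i^k)+A_i^{\mathrm T}x^*\big)\to0 .$$
Every limit point of $y^k$ solves (2).
3. The running averages satisfy
$$|\Phi(\bar y^k)-\Phi^*|+\Big\|\sum_i(A_i\bar y_i^k-b_i)\Big\|=\mathcal O(1/k),$$
$$|F(\bar X^k)+\Phi^*|+\max_{i,j}\|\bar x_i^k-\bar x_j^k\|=\mathcal O(1/k).$$

*Proof:* For any pair $(\xi,\eta)\in\mathcal C\times\mathcal C^\perp$, set
$$E_k=\|X^k-\xi\|^2+\|r^k-\eta\|^2,\qquad g_k=-\langle X^k-\xi,\,r^k-\eta\rangle .$$
Also put $\varepsilon_k=\|\Pi_\perp X^k\|^2+\|\Pi r^k\|^2$. Subtracting $\xi-\eta$ from (8) gives
$$(X^{k+1}-\xi)-(r^{k+1}-\eta)=\Pi(X^k-\xi)-\Pi_\perp(r^k-\eta).$$
Take squared norms. Expanding on the left and using Pythagoras' theorem on the right, we obtain
$$\boxed{E_{k+1}+2g_{k+1}=E_k-\varepsilon_k}\qquad(k\ge2).\tag{9}$$

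*Step 1: Optimality.* Choose $(\xi,\eta)=(\xi^*,\eta^*)$. By (4) and (7), $\Phi(y^k)+F(X^k)=-\langle X^k,r^k\rangle$. Since $\langle\xi^*,\eta^*\rangle=0$, adding the two gaps in (5) gives
$$g_k=G(y^k)+H(X^k)\ge0.\tag{10}$$
Summing (9) now shows that $(X^k,r^k)$ is bounded, that $\sum_kg_k<\infty$, and that $\sum_k\varepsilon_k<\infty$. Moreover, since $\xi^*\in\mathcal C$ and $\eta^*\in\mathcal C^\perp$, (5) gives, for all $y$ and $X$,
$$|\Phi(y)-\Phi^*|\le G(y)+\|\xi^*\|\,\|\Pi r(y)\|,\qquad |F(X)+\Phi^*|\le H(X)+\|\eta^*\|\,\|\Pi_\perp X\|.\tag{11}$$
Hence $\Pi r^k\to0$, $\Pi_\perp X^k\to0$, $\Phi(y^k)\to\Phi^*$ and $F(X^k)\to-\Phi^*$.

*Step 2: Rate.* The two projections of (8) are
$$\Pi r^{k+1}=\Pi(X^{k+1}-X^k),\qquad\Pi_\perp X^{k+1}=\Pi_\perp(r^{k+1}-r^k).\tag{12}$$
The right-hand sides telescope and the iterates are bounded, so $\Pi r(\bar y^k)$ and $\Pi_\perp\bar X^k$ are $\mathcal O(1/k)$. By convexity and (10),
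$$G(\bar y^k)+H(\bar X^k)\le\frac1k\sum_{s=1}^\infty g_s .$$
Inserting these bounds in (11) proves part 3.

*Step 3: Convergence of the iterates.* Now let $(\xi,\eta)$ be a limit point of the bounded sequence $(X^k,r^k)$. By Step 1, it lies in $\mathcal C\times\mathcal C^\perp$. Apply (7) at index $k$ with competitor $y^m$, and at index $m$ with competitor $y^k$. Adding the two inequalities gives
$$\langle X^k-X^m,\,r^k-r^m\rangle\le0.\tag{13}$$
Letting $m\to\infty$ along the convergent subsequence shows that $g_k\ge0$ for this pair too. By (9), its $E_k$ is nonincreasing for $k\geq2$. It tends to zero along a subsequence, so $(X^k,r^k)\to(\xi,\eta)$.

Lower semicontinuity gives $F(\xi)\le-\Phi^*$, while $H\ge0$ gives $F\ge-\Phi^*$ on $\mathcal C$. So the common block $x^*$ of $\xi$ solves (3), proving part 1. Part 2 follows from Step 1, the inclusion $-A_i^{\mathrm T}x_i^k\in\partial\phi_i(y_i^k)$, and continuity of $\Phi$. ■

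*Remark 1:* The last two limits in part 2 are conditions (29) and (30) of [1], by which primal optimality is defined there. The sequence $y^k$ itself converges if every $A_i$ has full column rank, by part 1. It also converges if $y^*$ is the only solution of (2). Indeed, $\psi(y)=\max\{\Phi(y)-\Phi^*,\|\Pi r(y)\|\}$ is then convex, nonnegative and zero only at $y^*$. Its minimum on any sphere about $y^*$ is positive and, by convexity, bounds $\psi$ from below outside that sphere. Since $\psi(y^k)\to0$, we get $y^k\to y^*$.

*Remark 2:* The squared residual of the last iterate satisfies $\varepsilon_k=o(1/k)$, as is known for ADMM [13], [18]. To see this, put $\delta X=X^{k+1}-X^k$ and $\delta r=r^{k+1}-r^k$. Using (12), (13) and (8) in turn,
$$\varepsilon_{k+1}\le\|\delta X\|^2+\|\delta r\|^2\le\|\delta X-\delta r\|^2=\varepsilon_k\qquad(k\ge2),$$
and a nonincreasing summable sequence is $o(1/k)$. We do not claim $\mathcal O(1/k)$ for the unsquared errors of the last iterate; see [13], [19] for lower bounds for general ADMM.

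*Remark 3:* Recursion (8) is the iteration of [8], [10] written without its projected variables. Identity (9) is a form of the classical Fejér identity for proximal methods, and restarting it at a limit point is standard. The first relation in (12) is equation (34) of [1]. The savings come from two choices. Measuring distance in $(X^k,r^k)$ makes the cross term equal to both gaps at once, so the rate needs no separate estimate and the allocations need no recovery step. Comparing iterates with each other in (13) avoids showing that a limit point belongs to the graph of an operator or is a fixed point.

## IV. Examples

The measure of error for the $\mathcal O(1/k)$ rate is left unspecified in [1]. The first example shows that it cannot be the distance to the solution, even for quartic costs of the kind simulated there.

*Example 1:* Take $n=2$, $p=p_i=1$, $A_i=1$, $b_i=0$ and $\phi_i(y_i)=y_i^4/4$. The unique solution is $y^*=0$. Let $\rho=1$, $z^0=0$ and $\lambda^0=(1,-1)$. Induction in (6) gives $z^k=0$ and $y^k=\lambda^k=(t_k,-t_k)$ for $k\geq1$, where
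$$t_0=1,\qquad t_{k+1}+t_{k+1}^3=t_k .$$
The sequence $t_k$ is positive and decreasing, and
$$\frac1{t_{k+1}^2}-\frac1{t_k^2}=\frac{2+t_{k+1}^2}{(1+t_{k+1}^2)^2}\le2 .$$
Consequently,
$$\|\bar y^k-y^*\|\ge\|y^k-y^*\|\ge\sqrt{2/(2k+1)} .$$
Neither distance is $\mathcal O(1/k)$.

The second example explains the remaining qualifications.

*Example 2:* Take $n=1$, $y_1=(u,v)$, $A_1=[1\ \ 0]$, $b_1=0$ and $\rho=1$. If $\phi_1=0$, then (6a) leaves $v$ arbitrary. So Assumption 3 alone cannot force $y^k$ to converge.

If instead $\phi_1(u,v)=\sqrt{u^2+v^2}-v$, then the origin solves (2). But for $a=\lambda^0-z^0\ne0$, the first local objective $\phi_1(u,v)+\frac12(u-a)^2$ has infimum zero and does not attain it. Thus solvability of (6a) must be presupposed for the algorithm to be defined, a point made for general ADMM in [20]. It is automatic when every $A_i$ has full column rank.

## V. Conclusions

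For finite convex costs with an attained minimum, every run of DRA-ADMM-FTERC with exact averaging has convergent prices and asymptotically optimal allocations. Its running averages have cost error and constraint violation $\mathcal O(1/k)$. All of this follows from the local optimality condition (7) and the linear relation (8). A natural next step is to carry inexact averaging through (8) as an additive error.
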